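# On Learning with Markov Chains over Exponentially Many Weights: An Equivalence with Statistical Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Winnow and Weighted Majority can afford exponentially many inputs, provided that their weighted sums can be evaluated. Chawla, Li, and Scott proposed to estimate these sums by Markov chain Monte Carlo (MCMC), and left open which problems and representations give rapidly mixing chains. We show that the statistical query model bounds the reach of this method for every representation. If a local reversible chain on multiplicative weights quickly finds a good hypothesis, from every starting state and under every distribution, then the target class is learnable from statistical queries. This holds at constant learning rates and with exact weights, although such weights can reveal the whole sample. A converse shows that the two models have the same power up to polynomial factors in the number of steps. We then prove unconditional $2^{\Omega(n)}$ lower bounds on the mixing time for correctly labeled samples of polynomial size. They cover Winnow on DNF formulas with any inputs that meet the conditions of Littlestone's polynomial mistake bound, and Weighted Majority on any pool of $2^{\mathrm{poly}(n)}$ experts containing the prunings of a simple ensemble. For the binary and logistic inputs originally proposed, we obtain $2^{n-o(n)}$ on ordinary mistake-driven runs under the uniform distribution.

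**Keywords:** Markov chain Monte Carlo, statistical queries, Gibbs posterior, Winnow, Weighted Majority, DNF learning, ensemble pruning

## 1 Introduction

The mistake bounds of Winnow [23] and Weighted Majority (WM [25]) grow only logarithmically with the number $N$ of inputs. One can therefore give them every DNF term, or every pruning of an ensemble, and still make few mistakes. The obstacle is the time needed to add up $N$ weights. Chawla, Li, and Scott [8] proposed to treat the inputs as states of a Metropolis chain and to estimate the sum from samples. The same kind of chain is used to sample Gibbs and Bayesian posteriors.

The method leaves the designer much freedom. One can smooth the inputs, add redundant ones, and change the prior or the neighborhood graph. Three kinds of DNF inputs were tried in [8], and none gave both a polynomial mistake bound and a polynomial mixing time. The authors asked whether restricted targets or distributions would help, and to what other problems the method applies. We study these questions for all representations at once.

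It is tempting to say that a Metropolis chain only looks at sums over the sample, and so is a statistical query (SQ) algorithm [20]. That argument fails. At a constant learning rate, a single example changes an acceptance probability by a constant factor. Moreover, if the inputs are indicators of prefixes, then the logarithms of the weights are prefix counts, and $O(mn)$ of them determine a sample of $m$ examples on $n$ bits. An algorithm with access to exact weights can thus do anything, including Gaussian elimination. For stochastic gradient descent this possibility is real: on a suitable network it simulates every efficient learner [2, 1].

Our main result is that equilibrium sampling cannot use this information. **Up to polynomial factors, a class can be learned by a local reversible chain on multiplicative weights if and only if it can be learned from statistical queries** (Corollary 5). Here learning means reaching a good hypothesis from every starting state, which follows if the chain mixes rapidly and the weights favor good hypotheses. The reduction to statistical queries preserves computational efficiency. The converse counts steps of the chain.

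The reduction does not imitate the given chain step by step. It runs a different chain, whose weights are the expectations of the true weights over the sample. These expectations can be exponentially far from the weights on a typical sample. But the samples that dominate the expected weight of a state are themselves independent draws, with correct labels, from a boundedly reweighted distribution. A distribution-free guarantee applies to them, and this lets us compare the Dirichlet forms of the two chains.

We first apply the method to DNF formulas. For any inputs that represent $n$-term DNF in the sense of Littlestone's theorem, with a polynomial mistake bound, the mixing time is $2^{\Omega(n)}$ on some correctly labeled samples. The length of these samples is within a constant factor of that bound. Summing over all terms takes time $2^{O(n)}$, so no redesign of the inputs gives a subexponential guarantee.

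We next consider pruning. We give an ensemble of $2n$ equally weighted classifiers for which WM's chain needs $2^{\Omega(n)}$ steps, even if one pruning is perfect and $2^{\mathrm{poly}(n)}$ further experts are added to help the chain. We also show that whenever WM's chain does mix rapidly, polynomially many randomly chosen experts would have been enough.

These general bounds concern correctly labeled samples, which need not be the mistake sequence of a run. For the binary and logistic inputs of [8] we treat actual runs separately. Section 4.3 says what remains outside our results.

Section 2 reviews the models and earlier work. Section 3 proves the equivalence and a general bound on mixing times. Section 4 gives the applications, and Section 5 lists open problems.

## 2 Related work

### 2.1 The on-line learning model

Let $X$ be a finite instance space and let $Y=X\times\{-1,+1\}$ be the set of labeled examples $y=(x,\ell)$. An on-line learner predicts each label before seeing it.

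Winnow has $N$ inputs $p:X\to[0,1]$ and a rate $\alpha>1$. After updating on a sequence $S$, it gives input $p$ the weight $\alpha^{z_p}$, where $z_p=\sum_{(x,\ell)\in S}\ell\,p(x)$. It predicts $+1$ on $x$ if $\sum_p p(x)\alpha^{z_p}\ge N$, and it updates on mistakes.

We say that the inputs *$(U,\delta)$-represent* $f$ if there are numbers $u_p\ge0$ with sum at most $U$ such that $\sum_p u_p\,p(x)$ is at least $1$ when $f(x)=+1$ and at most $1-\delta$ when $f(x)=-1$. In that case Winnow with $\alpha=1+\delta/2$ makes $O(\delta^{-2}U\ln(2NU))$ mistakes [24].

WM has experts $p:X\to\{-1,+1\}$. An update divides the weight of each wrong expert by $\alpha$. If the best expert errs $\nu$ times, WM errs $O(\nu+\log N)$ times, whether it updates in every trial or only on mistakes [25].

### 2.2 Statistical queries

A *source* is a distribution $P$ on $Y$. An SQ algorithm [20] submits functions $\psi:Y\to[-1,1]$ and receives values within a tolerance $\rho$ of $\mathrm E_P[\psi]$. It *learns* a class $\mathcal C$ if it finds a hypothesis of small error for every source labeled by a member of $\mathcal C$. Learning parities in this model requires exponentially many queries or exponentially small tolerance [7].

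MCMC is often listed among the methods that have SQ implementations [15]. That observation concerns chains driven by approximate expectations. Similarly, Feldman's equivalence between evolvability and correlational queries [12] concerns selection by approximate fitness. Karchmer and Malach [19] reduce gradient descent with coarse gradients to random features. They note that, by [1], their conclusion fails at finer precision. We make no assumption on precision.

### 2.3 Learning DNF formulas and pruning ensembles

Khardon, Roth, and Servedio [21] proved that exactly simulating Winnow over all monotone conjunctions is #P-hard. Under average-case assumptions, DNF cannot be learned efficiently at all [10, 11]. Unconditionally, Malach and Shalev-Shwartz [26] gave a $2^{\Omega(n^{1/3})}$ bound for correlational queries. Our bounds are unconditional and allow inputs that are not efficiently computable. They are consistent with the $2^{\tilde O(n^{1/3})}$ algorithm of Klivans and Servedio [22], which uses superpolynomially many examples.

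The use of WM over all prunings is from [8]. Our hard distribution for pruning adapts the one with which Feldman [13] showed that conjunctions are not evolvable distribution-independently.

### 2.4 Markov chain Monte Carlo methods

Let $M$ be a chain with stationary distribution $\pi$. Its mixing time $t_{\rm mix}$ is the least $t\ge1$ for which the distribution after $t$ steps, from every start, is within variation distance $1/4$ of $\pi$. For a set $G$ of states, let $\Phi(G)=\sum_{p\in G}\pi(p)M(p,G^c)/\pi(G)$. We use the standard bound

$$\pi(G)\le 1/2\quad\Longrightarrow\quad t_{\rm mix}\ge \frac1{4\Phi(G)}.\tag{1}$$

To see it, start from $\pi$ conditioned on $G$. The distribution at every time is at most $\pi/\pi(G)$, so the chain leaves $G$ within $t$ steps with probability at most $t\Phi(G)$.

Lower bounds for MCMC in inference, such as [18, 6], usually fix a model and a parameterization. Bandeira et al. [5] derive such bounds from low-degree hardness for Gaussian additive models, with chains that move locally in the signal space. Chen et al. [9] relate a version of their criterion to SQ hardness. We know of no earlier reduction that allows an arbitrary state space and loss.

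Reweighting instances by the weight of a solution is the planting idea used for random constraint satisfaction [3]. Our comparison of Dirichlet forms resembles the one for pseudo-marginal chains [4].

## 3 The general simulation and its Markov chain

A *scheme* consists of the following.

1. A set $\Omega$ of $N$ states, with a prior probability $\mu(p)>0$ for each.
2. Update factors $\phi_p:Y\to(0,\infty)$, any two of whose values differ by a factor of at most $R$. A sample $S\in Y^m$ defines the weights $w_S(p)=\mu(p)\prod_{y\in S}\phi_p(y)$ and the distribution $\pi_S\propto w_S$.
3. A stochastic matrix $Q$ on $\Omega$ and a number $\Delta\ge1$, neither depending on $S$.
4. For each $S$, a chain $M_S$ with stationary distribution $\pi_S$ such that $M_S(p,q)\le\Delta\,Q(p,q)$ whenever $p\ne q$.

The scheme is *reversible* if every $M_S$ is. WM has $R=\alpha$, Winnow has $R=\alpha^2$, and a Gibbs posterior with a bounded loss is also of this form.

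The last condition is our notion of locality. A Metropolis–Hastings chain with proposal $Q$, such as the chain of [8], satisfies it with $\Delta=1$. Any chain on a fixed graph of maximum degree $\Delta$ satisfies it with $Q$ the simple random walk. In that case the transition probabilities may be arbitrary functions of the whole sample.

Suppose that each state carries a hypothesis $h_p$. The scheme *$(\epsilon,\tau)$-learns* $\mathcal C$ if the following holds for every source $P$ labeled by a member of $\mathcal C$. With probability at least $1/2$ over $S\sim P^m$, the chain $M_S$ reaches a state whose hypothesis has error at most $\epsilon$ in expected time at most $\tau$, from every start. If such states have $\pi_S$-mass at least $1/2$, this time is at most $4t_{\rm mix}$. So the definition asks for less than rapid mixing.

For a source $P$ and a state $q$, define

$$A_P(q)=\mathrm E_P[\phi_q],\qquad \bar w(q)=\mu(q)A_P(q)^m,\qquad P_q(y)=\frac{P(y)\phi_q(y)}{A_P(q)}.$$

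We call $P_q$ the *tilt* of $P$ by $q$. It satisfies $P/R\le P_q\le RP$. In particular, if $P$ is labeled by $f$, then so is $P_q$.

**Lemma 1** *For every state $q$ and every function $\Xi$ of the sample,*
$$\mathrm E_{S\sim P^m}[w_S(q)\,\Xi(S)]=\bar w(q)\,\mathrm E_{S\sim P_q^m}[\Xi(S)].$$

**Proof:** Multiplying the identity $P(y)\phi_q(y)=A_P(q)P_q(y)$ over $y\in S$ gives $P^m(S)w_S(q)=\bar w(q)P_q^m(S)$. □

Now define the *averaged chain* $\bar M$, which moves from $p$ as follows.

1. With probability $1/2$, stay at $p$.
2. Otherwise draw $q$ from $Q(p,\cdot)$.
3. Move to $q$ with probability $\min\{1,\ \bar w(q)Q(q,p)/(\bar w(p)Q(p,q))\}$, and otherwise stay.

This chain depends on $P$ only through the expectations $A_P(q)$. It nevertheless inherits the ability of $M_S$ to leave a set.

**Lemma 2** *Let the scheme be reversible and let $G\subseteq\Omega$. Call $S$ fast if $M_S$ leaves $G$ in expected time at most $\tau$ from every start. Suppose that for each $q\in G$, a sample from $P_q^m$ is fast with probability at least $1/2$. Then $\bar M$, started at $p_0\in G$, stays in $G$ for $T$ steps with probability at most*
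$$\left(R^m/\mu(p_0)\right)^{1/2}e^{-T/(4\Delta\tau)}.$$

**Proof:** Rescale the factors to lie in $[1/R,1]$, which changes neither chain. For $\zeta:\Omega\to\mathbb R$ vanishing outside $G$, let

$$\mathcal E_S(\zeta)=\frac12\sum_{p,q}w_S(p)M_S(p,q)\,(\zeta(p)-\zeta(q))^2.$$

Define $\bar{\mathcal E}(\zeta)$ in the same way from $\bar w$ and $\bar M$.

Let $S$ be fast and let $L$ be the restriction of $M_S$ to $G\times G$. The row sums of $\sum_{t\ge0}L^t$ are expected exit times, so they are at most $\tau$. Hence the largest eigenvalue of $L$ is at most $1-1/\tau$. Since $L$ is self-adjoint with respect to $w_S$,

$$\mathcal E_S(\zeta)=\langle\zeta,(I-L)\zeta\rangle_{w_S}\ge\frac1\tau\sum_{q\in G}w_S(q)\zeta(q)^2 .$$

For other samples $\mathcal E_S(\zeta)\ge0$. We average over $S\sim P^m$ and apply Lemma 1 to each $q$, with $\Xi$ the indicator of being fast. This gives

$$\mathrm E[\mathcal E_S(\zeta)]\ge\frac1{2\tau}\sum_{q\in G}\bar w(q)\zeta(q)^2.\tag{2}$$

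For $p\neq q$, reversibility and locality bound $w_S(p)M_S(p,q)$ both by $\Delta w_S(p)Q(p,q)$ and by $\Delta w_S(q)Q(q,p)$. Since $\mathrm E[w_S]=\bar w$,

$$\mathrm E[w_S(p)M_S(p,q)]\le\Delta\min\{\bar w(p)Q(p,q),\ \bar w(q)Q(q,p)\}=2\Delta\,\bar w(p)\bar M(p,q).$$

With (2), this yields $\bar{\mathcal E}(\zeta)\ge\sum_q\bar w(q)\zeta(q)^2/(4\Delta\tau)$. Because $\bar M$ is lazy, its restriction $\bar L$ to $G\times G$ therefore has all its eigenvalues in $[0,1-1/(4\Delta\tau)]$.

The probability in the lemma is $(\bar L^T\mathbf 1)(p_0)$, where $\bar L^T$ is the $T$th power. It satisfies

$$\bar w(p_0)\,(\bar L^T\mathbf 1)(p_0)^2\le\|\bar L^T\mathbf 1\|_{\bar w}^2\le e^{-T/(2\Delta\tau)}\,\bar w(G).$$

Finally, $\bar w(G)\le1$ and $\bar w(p_0)\ge\mu(p_0)R^{-m}$. □

**Theorem 3** *Suppose that a reversible scheme $(\epsilon,\tau)$-learns $\mathcal C$, and let $T=\lceil4\Delta\tau\ln(8NR^m)\rceil$. Then an SQ algorithm learns $\mathcal C$ to error $(R+2)\epsilon$, with probability at least $3/4$, using at most $3T+1$ queries of tolerance*
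$$\rho=\min\{\epsilon,\ 1/(32mRT)\}.$$

**Proof:** Let $P$ be the source and let $G$ be the set of states whose hypotheses have error greater than $R\epsilon$ under $P$. Every tilt $P_q$ is labeled by the same target and is at least $P/R$. So all states of $G$ have error greater than $\epsilon$ under $P_q$. The learning guarantee, applied to $P_q$, gives the hypothesis of Lemma 2. Start at a state $p_0$ with $\mu(p_0)\ge1/N$. Then $\bar M$ visits $G^c$ within $T$ steps with probability at least $7/8$.

To run a step of $\bar M$, we query $\phi_p$ and $\phi_q$, scaled to $[1/R,1]$. Each answer gives the corresponding $\ln A_P$ to within $2R\rho$. The logarithm of the acceptance ratio is thus correct to within $4mR\rho$. The function $t\mapsto\min\{1,e^t\}$ is 1-Lipschitz. So whatever valid answers the oracle gives, the run can be coupled with $\bar M$ so that they differ with probability at most $4mR\rho T\le1/8$.

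We then query the error of each visited hypothesis and return the apparent best. If the run visited $G^c$, its error is at most $R\epsilon+2\rho$. □

Given $p_0$, this algorithm only samples from $Q$ and evaluates $\phi_p$, $h_p$, and ratios of entries of $\mu$ and $Q$. It is efficient whenever these operations are.

We now prove a converse. Its state holds a model of the source, which is corrected by queries that expose its errors. That idea is from Feldman [14]. Here it must be carried out by a reversible chain from an arbitrary start.

**Theorem 4** *Suppose that an SQ algorithm $\mathcal A$ learns $\mathcal C$ to error $\epsilon$ with probability at least $1/2$. Suppose that it always makes $J$ queries of tolerance $\rho\le1$ from a finite set $\Psi$, and outputs a member of a finite set $\mathcal H$. Then some Metropolis–Hastings scheme with $R=e$ and $\Delta=1$ $(3\epsilon,\tau)$-learns $\mathcal C$, where $m$, $\tau$, and $\ln N$ are polynomial in $J$, $1/\rho$, $1/\epsilon$, $\ln|Y|$, $\ln|\Psi|$, and $\ln|\mathcal H|$.*

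**Proof:** Close $\Psi$ under negation. Let $\eta=\rho/8$, $r=\lceil32\rho^{-2}\ln|Y|\rceil$, and $\Lambda=4\eta r+1$. A state is a tuple $p=(\psi_1,\dots,\psi_r,h)\in\Psi^r\times\mathcal H$, and the prior is uniform. Put $g=\eta\sum_i\psi_i$, and let $P^g$ be the distribution on $Y$ proportional to $e^g$. Define

$$s_p(x,\ell)=\ln\big(|Y|\,P^g(x,\ell)\big)-\mathbf 1[h(x)\ne\ell],\qquad \phi_p=e^{s_p/\Lambda}.$$

All values of $s_p$ lie in $[-2\eta r-1,2\eta r]$, so $R=e$ is valid.

With probability $1/2$, the proposal is a uniformly random state. Otherwise it runs $\mathcal A$, answering each query by its expectation under $P^g$, and then does one of two things with equal probability. It either replaces $h$ by the output of $\mathcal A$, or replaces a random $\psi_i$ by a random one of the $J$ queries with a random sign. All entries of $Q$ lie in $[1/(2N),1]$.

Fix a correctly labeled sample with empirical distribution $\hat P$. Write

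$$V(p)=\mathrm E_{\hat P}[s_p]=F(g)-\mathrm{err}_{\hat P}(h),\qquad d(\psi)=\mathrm E_{\hat P}[\psi]-\mathrm E_{P^g}[\psi].$$

The function $F(g)=\mathrm E_{\hat P}[g]-\ln\big(|Y|^{-1}\sum_y e^{g(y)}\big)$ is concave, with $F(0)=0$ and $F\le\ln|Y|$. Its derivative at $g$ in direction $\psi$ is $d(\psi)$. Concavity gives $d(g)\le F(g)-F(0)\le\ln|Y|$. So some $i$ has $d(\psi_i)\le\ln|Y|/(\eta r)\le\rho/4$. By Hoeffding's lemma, replacing this $\psi_i$ by any $\psi$ with $d(\psi)>\rho$ increases $F$ by at least

$$\eta\,\big(d(\psi)-d(\psi_i)\big)-2\eta^2\ge\rho^2/16 .$$

Until $\mathcal A$ asks a query with $|d(\psi)|>\rho$, its answers are valid for the source $\hat P$. So with probability at least $1/2$, it either asks such a query or outputs a hypothesis of empirical error at most $\epsilon$. Thus, if $\mathrm{err}_{\hat P}(h)>2\epsilon$, the proposal increases $V$ by at least $\Gamma=\min\{\epsilon,\rho^2/16\}$ with probability at least $\beta=1/(16Jr)$.

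Let $c=\ln(4N)$ and take $m\ge2c\Lambda/(\beta\Gamma)$. Up to an additive constant, the log-weight is $W=mV/\Lambda$. The improving proposals increase $W$ by more than $c$, so they are accepted. A proposal that lowers $W$ by $t$ is accepted with probability at most $\min\{1,e^{c-t}\}$, and $t\min\{1,e^{c-t}\}\le c$. So while $\mathrm{err}_{\hat P}(h)>2\epsilon$, each step increases $W$ in expectation by at least

$$\beta m\Gamma/\Lambda-c\ge\beta m\Gamma/(2\Lambda).$$

Since $W$ ranges over an interval of length $m$, optional stopping bounds the expected time to reach $\mathrm{err}_{\hat P}(h)\le2\epsilon$ by $\tau=2\Lambda/(\beta\Gamma)$.

Take also $m\ge\epsilon^{-2}\ln(2|\mathcal H|)$. By Hoeffding's inequality, with probability at least $1/2$ no member of $\mathcal H$ has true error more than $\epsilon$ above its empirical error. □

**Corollary 5** *For a class $\mathcal C$ over $\{0,1\}^n$, the following are equivalent.*

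1. *For every $\epsilon$, some reversible scheme $(\epsilon,\tau)$-learns $\mathcal C$, with $R\le\mathrm{poly}(n)$ and $\Delta,m,\tau,\ln N\le\mathrm{poly}(n,1/\epsilon)$.*
2. *For every $\epsilon$, the class $\mathcal C$ is learnable to error $\epsilon$ from $\mathrm{poly}(n,1/\epsilon)$ statistical queries of tolerance $1/\mathrm{poly}(n,1/\epsilon)$, with queries and hypotheses drawn from sets of size $2^{\mathrm{poly}(n,1/\epsilon)}$.*

**Proof:** Apply Theorem 3 with accuracy $\epsilon/(R+2)$, noting that its queries and hypotheses are indexed by states. Conversely, apply Theorem 4 with accuracy $\epsilon/3$. □

By [7], no such scheme learns parities, however the hypotheses are parameterized. This separates posterior sampling from stochastic gradient descent [2].

For exponential bounds we use a direct version of the argument. It does not need reversibility, and it works at accuracy about $1/m$ regardless of the running time. Write $\Phi_S(G)$ for the quantity $\Phi(G)$ of the chain $M_S$.

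**Lemma 6** *Let $P$ be a source and $G$ a nonempty set of states. Suppose that for each $q\in G$ we have $\pi_S(G)\le1/2$ with probability at least $3/4$ over $S\sim P_q^m$. Let*
$$\bar\Phi=\frac{\sum_{p\in G}\bar w(p)Q(p,G^c)}{\bar w(G)}.$$
*Then for some $q$, with probability at least $1/2$ over $S\sim P_q^m$, the mixing time of $M_S$ is at least $1/(16\Delta\bar\Phi)$.*

**Proof:** By Lemma 1 and locality,

$$\sum_{q\in G}\bar w(q)\,\mathrm E_{P_q^m}[\Phi_S(G)]=\mathrm E_{P^m}\Big[\sum_{p\in G}w_S(p)M_S(p,G^c)\Big]\le\Delta\bar\Phi\,\bar w(G).$$

So some $q\in G$ has $\mathrm E_{P_q^m}[\Phi_S(G)]\le\Delta\bar\Phi$. By Markov's inequality, $\Phi_S(G)\le4\Delta\bar\Phi$ with probability at least $3/4$. Now apply (1). □

**Theorem 7** *Let $P^0$ be a fixed source. Let $\sigma$ be a random index that determines a source $P^\sigma$ and a set $G_\sigma\subseteq\Omega$. Suppose that*

1. *$|A_{P^\sigma}(p)-A_{P^0}(p)|\le A_{P^0}(p)/(2m)$ for all $\sigma$ and all $p\in G_\sigma$;*
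2. *$\Pr_\sigma[p\notin G_\sigma]\le\xi$ for each state $p$;*
3. *for all $\sigma$ and $q\in G_\sigma$, we have $\pi_S(G_\sigma)\le1/2$ with probability at least $3/4$ over $S\sim(P^\sigma_q)^m$.*

*Then for some $\sigma$ and $q$, with probability at least $1/2$ over $S\sim(P^\sigma_q)^m$, the mixing time of $M_S$ is at least $1/(128\Delta\xi)$.*

**Proof:** The claim is trivial if $\xi>1/2$, so assume $\xi\le1/2$. Let $\bar w^\sigma$ and $\bar w^0$ be the averaged weights of $P^\sigma$ and $P^0$. By the first condition, $\bar w^0/2\le\bar w^\sigma\le2\bar w^0$ on $G_\sigma$. By the second,

$$\mathrm E_\sigma\Big[\sum_{p\in G_\sigma}\bar w^\sigma(p)Q(p,G_\sigma^c)\Big]\le2\xi\,\bar w^0(\Omega),\qquad \mathrm E_\sigma[\bar w^\sigma(G_\sigma)]\ge\bar w^0(\Omega)/4 .$$

So some $\sigma$ has $G_\sigma\ne\emptyset$ and $\bar\Phi\le8\xi$. Lemma 6 finishes the proof. □

## 4 Example applications

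Both applications use an encoding of local predicates that is familiar from hardness reductions for DNF [10, 11]. Let $X=\{0,1\}^n$, $n\ge2k$, and $B=\lfloor n/(2k)\rfloor$, so that $kB\ge n/4$. Name $2kB$ of the variables $x_{j,i,c}$, for $j\le k$, $i\le B$, and $c\in\{-1,+1\}$.

The distribution $D$ chooses a uniform pair $(i_j,c_j)$ for each $j$ independently. It sets the variables $x_{j,i_j,c_j}$ to $1$ and all others to $0$. For $\sigma\in\{-1,+1\}^{k\times B}$, put $v_j=c_j\sigma_{j,i_j}$. For every $\sigma$, the vector $v$ is uniform on $\{-1,+1\}^k$.

The next lemma says that a fixed function is rarely correlated with a high-degree function of $v$. Hypercontractivity is used for the same purpose in [16].

**Lemma 8** *Let $1\le d\le k$ and $H(v)=\sum_{|I|\ge d}a_I\prod_{j\in I}v_j$, where $\sum|a_I|\le1$. For every $h:X\to[-1,1]$ and $\gamma\in(0,1]$, a uniform $\sigma$ satisfies*
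$$\Pr_\sigma\big[\,|\mathrm E_D[h(x)H(v)]|>\gamma\,\big]\le4^d\,2^{-dB\gamma^{2/d}/4}.$$

**Proof:** Let $t=B\gamma^{2/d}/4$. The bound is trivial if $t<2$, so assume $t\ge2$. As a function of $\sigma$, the quantity $\mathrm E_D[h\prod_{j\in I}v_j]$ is a multilinear polynomial of degree $|I|$. It has $B^{|I|}$ coefficients, each of absolute value at most $B^{-|I|}$. Its $L_2$ norm is therefore at most $B^{-|I|/2}$.

The Bonami inequality [27, Theorem 9.21] states that a polynomial $g$ of degree $r$ in independent uniform signs satisfies $\|g\|_t\le(t-1)^{r/2}\|g\|_2$ for $t\ge2$. So our polynomial has $L_t$ norm at most $(t/B)^{|I|/2}\le(t/B)^{d/2}=\gamma2^{-d}$. By the triangle inequality, the same bound holds for $\mathrm E_D[hH]$. Markov's inequality for the $t$th moment bounds the probability by $2^{-dt}$. □

### 4.1 Learning DNF formulas

To estimate Winnow's sum on a current example $x_0$, the method of [8] samples inputs with probability proportional to $p(x_0)\alpha^{z_p}$. This is a scheme on the states with $p(x_0)>0$, with prior proportional to $p(x_0)$ and factors $\phi_p(x,\ell)=\alpha^{\ell p(x)}$. We allow $Q$ and the chains to depend on $x_0$, with a common value of $\Delta$.

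#### 4.1.1 Arbitrary $p(x)$

We assume that $\alpha^2(1-\delta)<1$. This holds for Littlestone's rate $\alpha=1+\delta/2$. It holds for every $\alpha$ when $\delta=1$, as with ordinary DNF terms.

**Theorem 9** *Fix $\alpha>1$ and $\delta\in(0,1]$ with $\alpha^2(1-\delta)<1$. There is a constant $C=C(\alpha,\delta)$ with the following property. Let $K=2^{k-1}$ and $n\ge2k$. Take any $N$ inputs that $(U,\delta)$-represent every $K$-term DNF, any chains as above, and any $m\ge CU\ln(2NU)$. Then there are a $K$-term DNF, a source $P$ labeled by it, and a current example $x_0$ such that, with probability at least $1/2$ over $S\sim P^m$,*
$$t_{\rm mix}(M_S)\ge\frac{2^{\,n(2\alpha m)^{-2/k}/16}}{CK^2U\Delta}.$$

**Proof:** We verify the conditions of Theorem 7.

*The sources.* On the support of $D$, the event $v_j=b$ says that $x_{j,i,c}=0$ whenever $c\sigma_{j,i}\ne b$. So each value of $v$ is described by one term. Let $f_\sigma$ be the disjunction of the $K$ terms for which $\prod_jv_j=+1$. It equals $\prod_jv_j$ on the support of $D$, and it is balanced under $D$. Write $\mathrm E_+$ and $\mathrm E_-$ for expectation under $D$ given $f_\sigma=+1$ and $f_\sigma=-1$.

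Choose $s\in(0,1]$ with $\alpha^2e^{2s}(1-\delta)<1$. Define $r_+$ and $r_-$ by $r_++r_-=1$ and $r_-=\alpha^2e^sr_+$. Put

$$\kappa=r_+-r_-e^s(1-\delta)>0,\qquad a=\frac\kappa{2U},\qquad\gamma=\frac1{2\alpha m}.$$

Let $P^0(x,\ell)=r_\ell D(x)$ and $P^\sigma(x,\ell)=r_\ell D(x)(1+\ell f_\sigma(x))$. Thus $P^\sigma$ is labeled by $f_\sigma$ and gives a positive example with probability $r_+$.

*The current example.* The representation gives $\sum_pu_p\,(r_+\mathrm E_+[p]-r_-e^s\mathrm E_-[p])\ge\kappa$. So some input $p_\sigma$ satisfies

$$r_+\mathrm E_+[p_\sigma]-r_-e^s\mathrm E_-[p_\sigma]\ge2a.\tag{3}$$

Since $r_+<1/2$, we have $\mathrm E_D[p_\sigma]\ge\mathrm E_+[p_\sigma]/2\ge2a$. Hence $\Pr_D[p_\sigma(x)\ge a]\ge a$. By averaging, there is an $x_0$ such that $p_\sigma(x_0)\ge a$ for at least a fraction $a$ of all $\sigma$. Fix this $x_0$, and draw $\sigma$ uniformly from that fraction.

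*The first two conditions.* Let $\tilde p=r_+\alpha^p-r_-\alpha^{-p}$, which takes values in $[-1,1]$. Let $G_\sigma$ consist of the states $p$ with

$$|\mathrm E_D[f_\sigma p]|\le\gamma\quad\text{and}\quad|\mathrm E_D[f_\sigma\tilde p]|\le\gamma.$$

We have $A_{P^\sigma}(p)-A_{P^0}(p)=\mathrm E_D[f_\sigma\tilde p]$ and $A_{P^0}(p)\ge1/\alpha$, so the first condition holds. Apply Lemma 8 to $p$ and $\tilde p$ with $d=k$, and divide by $a$ for the restriction on $\sigma$. The second condition then holds with

$$\xi=(8K^2/a)\,2^{-n\gamma^{2/k}/16}.$$

*The third condition.* Fix a state $q$ and write $A=A_{P^\sigma}(q)\in[1/\alpha,\alpha]$. Before division by $A$, the tilt multiplies positive examples by a factor in $[1,\alpha]$ and negative examples by a factor in $[1/\alpha,1]$. For $t\in[0,1]$, convexity gives

$$e^{st}-1\le e^s(1-e^{-s})\,t,\qquad e^{-st}-1\le-(1-e^{-s})\,t .$$

For $p\in G_\sigma$, we use $r_+\alpha e^s=r_-/\alpha$ and $\mathrm E_+[p]-\mathrm E_-[p]=2\mathrm E_D[f_\sigma p]\le2\gamma$ to get

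$$\mathrm E_{P^\sigma_q}[e^{s\ell p(x)}]-1\le\frac{1-e^{-s}}A\Big(r_+\alpha e^s\,\mathrm E_+[p]-\frac{r_-}\alpha\mathrm E_-[p]\Big)\le2\gamma .$$

Hence $\mathrm E[e^{sz_p}]\le(1+2\gamma)^m\le e$. With probability at least $7/8$, every $p\in G_\sigma$ therefore has $z_p\le s^{-1}\ln(8eN)$.

For $p_\sigma$, inequality (3) and $1-e^{-s}\ge s/2$ give

$$\mathrm E_{P^\sigma_q}[e^{-s\ell p_\sigma(x)}]-1\le-\frac{1-e^{-s}}A\big(r_+\mathrm E_+[p_\sigma]-r_-e^s\mathrm E_-[p_\sigma]\big)\le-\frac{sa}\alpha .$$

So with probability at least $7/8$ we have $z_{p_\sigma}\ge ma/\alpha-s^{-1}\ln8$.

Since $U\ge1$, a large enough $C$ ensures $ma/\alpha\ge s^{-1}\ln(64eN)+\log_\alpha(N/a)$. When both events hold, $z_{p_\sigma}-z_p\ge\log_\alpha(N/a)>0$ for all $p\in G_\sigma$. Thus $p_\sigma\notin G_\sigma$. Since $p_\sigma(x_0)\ge a$, its weight is at least the total weight of $G_\sigma$. This proves the third condition, and Theorem 7 gives the bound. □

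**Corollary 10** *Fix $\alpha$ and $\delta$ as above. If the inputs represent $n$-term DNF with $U$ and $\ln N$ polynomial in $n$, then the mixing time is $2^{\Omega(n)}/\Delta$ on some correctly labeled samples of size $O(U\ln(2NU))$. For constant $K=2^{k-1}\ge4$, $U=O(1)$, and $N=2^{O(n)}$, it is $2^{\Omega(n^{1-2/k})}/\Delta$ on some such samples of size $O(n)$.*

**Proof:** In the first case take $k=\lfloor\log_2n\rfloor+1$. If $2\alpha m\le n^c$, then $(2\alpha m)^{-2/k}\ge4^{-c}$. In the second case substitute $m=O(n)$. □

#### 4.1.2 Binary and logistic $p(x)$

We now take the $N=3^n$ terms as states, as in [8]. If $x$ violates $j$ literals of the term $p$, the binary input is $\mathbf 1[j=0]$ and the logistic input is $2/(1+e^{aj})$. We assume $a\ge\ln n$, which includes the choice made in [8].

After their Corollary 14, Chawla, Li, and Scott ask whether restricted targets and distributions admit subexponential mixing bounds. Under the uniform distribution they do not, even when the target is a single variable.

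**Theorem 11** *Fix $\alpha>1$, and let $f$ be any function that is positive on at least a fraction $2^{-\sqrt n/2}$ of $\{0,1\}^n$. Run mistake-driven Winnow on independent uniform examples, with binary or logistic inputs and with sums estimated to within a factor of $2$. For large $n$, the following holds with probability at least $1-(3/4)^n$. The run reaches $m$ mistakes for every $m$ with $2^n\le\alpha^m\le2.9^n$. At each such point and for every current example $x$, any chain with stationary distribution proportional to $p(x)\alpha^{z_p}$ that changes one coordinate per step has*
$$t_{\rm mix}\ge2^{\,n-O(\sqrt n\log n)}.$$

**Proof:** Let $s=\lceil2\sqrt n\rceil$ and $m_1=\lfloor n\log_\alpha2.9\rfloor$. A term with at least $s$ literals is satisfied by a random positive example with probability at most $2^{-3\sqrt n/2}$. The probability that $s$ of the first $m_1$ positive examples satisfy it is at most $(m_12^{-3\sqrt n/2})^s\le4^{-n}$. With probability at least $1-(3/4)^n$ this happens for no such term. We assume this event.

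An unsatisfied term has input at most $2/n$. So after promotions on the first $m\le m_1$ positive examples, each term with at least $s$ literals has weight at most $\alpha^{s+2m/n}=2^{O(\sqrt n)}$. There are at most $(2n+1)^s=2^{O(\sqrt n\log n)}$ terms with at most $s$ literals, and each has weight at most $2.9^n$. Also $\sum_pp(x)\le2(2+1/n)^n\le4\cdot2^n$ for every $x$. The weighted sum is therefore below $3^n/2$. By induction, Winnow predicts $-1$ throughout this period, and its mistakes are exactly the positive examples.

Now let $\alpha^m\ge2^n$, and give each term the mass $p(x)\alpha^{z_p}$.

- The terms with fewer than $s$ literals have mass at least $2^n$, because of the empty term.
- The terms with more than $s$ literals have mass at least $2^{n-1}$, because $x$ satisfies that many of them and all weights are at least $1$.
- The terms with exactly $s$ literals have mass at most $2^{O(\sqrt n\log n)}$.

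Let $G$ be the lighter of the first two sets. Every step out of $G$ enters the third set. By stationarity, the flow out of $G$ is at most the mass of that set. So $\Phi(G)\le2^{-n+O(\sqrt n\log n)}$, and (1) applies. □

### 4.2 Pruning ensembles of classifiers

For WM, the prior is uniform on a pool of $N$ experts, with repetitions allowed. The factor $\phi_p(x,\ell)$ is $1$ if $p(x)=\ell$ and $1/\alpha$ otherwise. Hence

$$A_P(p)=\frac{1+1/\alpha}2+\frac{1-1/\alpha}2\,\mathrm E_P[\ell\,p(x)].\tag{4}$$

This is the rule for which the mistake bound $O(\nu+\log N)$ is proved. The mixing analysis in [8, Section 4.2] concerns a variant whose exponent is linear in the pruning.

**Lemma 12** *Suppose that some expert has error $0$ under $P$, and that every expert in $G$ has error at least $\epsilon>0$. If $m\ge\alpha^2\ln(4N)/((\alpha-1)\epsilon)$, then for every $q$ we have $\pi_S(G)\le1/2$ with probability at least $3/4$ over $S\sim P_q^m$.*

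**Proof:** Under $P_q$, the experts in $G$ have error at least $\epsilon/\alpha$. So $\mathrm E[w_S(G)]\le\exp(-m\epsilon(\alpha-1)/\alpha^2)\le1/(4N)$. The perfect expert keeps weight $1/N$, and Markov's inequality gives the claim. □

Our ensemble has $2n$ equally weighted classifiers on $\{0,1\}^n$. They are $h_i(x)=1-2x_i$ for $i\le n$, and $n$ copies of the constant $-1$. A pruning predicts by majority vote. For a nonempty set $I$ of variables, the pruning that keeps $\{h_i:i\in I\}$ and $|I|-1$ constants has vote $1-2\sum_{i\in I}x_i$. It is positive exactly when all variables of $I$ are $0$.

**Theorem 13** *Take any WM scheme whose pool contains these prunings. Let $d\ge1$, $n\ge6d$, and $m\ge8^{d+1}\alpha^2\ln(4N)/(\alpha-1)$. Then there is a source $P$ labeled by a pruning such that, with probability at least $1/2$ over $S\sim P^m$,*
$$t_{\rm mix}(M_S)\ge\frac{2^{\,n(2\alpha m)^{-2/d}/48}}{128\cdot4^d\,\Delta}.$$

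**Proof:** Let $k=3d$ and $\gamma=1/(2\alpha m)$, and let $\sigma$ be uniform. Let $f_\sigma$ be the pruning for the set of variables $x_{j,i,c}$ with $c\sigma_{j,i}=-1$. On the support of $D$, it is positive exactly when $v=\mathbf 1$. So there it equals $-1+2^{1-k}\sum_I\prod_{j\in I}v_j$, summed over all $I\subseteq\{1,\dots,k\}$.

Following Feldman [13], we remove the low-degree terms of this sum:

$$H(v)=2^{-k}\sum_{|I|\ge d}\prod_{j\in I}v_j,\qquad g(v)=-1+2H(v).$$

By Chebyshev's inequality and symmetry, the fraction of sets $I$ with $|I|<d$ is at most $(3d/8)/(d/2+1)^2<1/4$. So $|g-f_\sigma|\le1/2$, and $g$ has the sign of $f_\sigma$. Since $\mathrm E[g]=-1$ and $g$ is positive only at $\mathbf 1$,

$$Z:=\mathrm E|g|=1+2^{1-k}g(\mathbf 1)\ge1+2^{-k}.$$

Note that $Z$ does not depend on $\sigma$. Let $P^\sigma$ draw $x$ with probability $D(x)|g(v)|/Z$ and label it by $f_\sigma$. Let $P^0$ draw $x$ from $D$ and give it an independent label with mean $-1/Z$. For every expert $p$,

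$$\mathrm E_{P^\sigma}[\ell p]=\mathrm E_{P^0}[\ell p]+\frac2Z\,\mathrm E_D[pH].$$

Let $G_\sigma=\{p:|\mathrm E_D[pH]|\le\gamma\}$. By (4) and $A_{P^0}\ge1/\alpha$, the first condition of Theorem 7 holds. By Lemma 8 and $dB\ge n/12$, the second holds with $\xi=4^d2^{-n\gamma^{2/d}/48}$.

Our choice of $m$ gives $2\gamma\le2^{-k-1}$. So every $p\in G_\sigma$ satisfies

$$\mathrm E_{P^\sigma}[\ell p]\le(1+2\gamma)/Z\le1-2^{-k-2},$$

and has error at least $2^{-k-3}=8^{-(d+1)}$. Lemma 12 gives the third condition. □

**Corollary 14** *For fixed $\alpha$ and any pool of $2^{\mathrm{poly}(n)}$ experts containing these prunings, the mixing time is $2^{\Omega(n)}/\Delta$ on some noise-free samples of polynomial size. The same holds for the truncated chain on the experts that predict $+1$ on the current example.*

**Proof:** Take $d=\lceil\log_2n\rceil$. For the truncated chain, let the current example be all $0$s. Each of these prunings predicts $+1$ on it, so the theorem applies to the truncated pool. □

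We close by showing that when WM's chain does mix rapidly, a small random part of the pool suffices. The last step is the usual boosting argument [17], which is used in a similar way in [19].

**Theorem 15** *Take a WM scheme with symmetric $Q$ whose pool contains $f$. Let $m\ge4\alpha^2\ln(4N)/(\alpha-1)$, and suppose that $t_{\rm mix}(M_S)\le\tau$ for all samples of $m$ examples labeled by $f$. Let $|X|\ge2$ and $J=\lceil16\alpha^2m^2\ln|X|\rceil$, and draw $J\lceil65\Delta\tau\ln(4J)\rceil$ experts $p_i$ uniformly and independently. With probability at least $3/4$, there are coefficients with $\sum|c_i|\le1$ such that*
$$f(x)\sum_ic_i\,p_i(x)\ge\frac1{8\alpha m}\quad\text{for all }x\in X.$$

**Proof:** Let $\gamma=1/(2\alpha m)$. For any source $P$ labeled by $f$, let $G=\{p:|\mathrm E_P[\ell p]|\le\gamma\}$. We claim that $\mu(G^c)\ge1/(65\Delta\tau)$, and may assume $G\ne\emptyset$.

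Experts in $G$ have error at least $1/4$, so Lemma 12 gives the hypothesis of Lemma 6. By (4), the values $A_P(p)^m$ on $G$ are within a factor of $2$ of $((1+1/\alpha)/2)^m$. Since $Q$ preserves $\mu$, it follows that $\bar\Phi\le4\mu(G^c)/\mu(G)$. Lemma 6 then gives $\mu(G)\le64\Delta\tau\,\mu(G^c)$, which proves the claim.

Split the drawn experts into $J$ equal batches. In round $j$, weight $x$ in proportion to $\exp(-\gamma f(x)\sum_{i<j}g_i(x))$. By the claim, except with probability $1/(4J)$, batch $j$ contains an expert whose correlation with $f$ under these weights exceeds $\gamma$ in absolute value. Let $g_j$ be this expert with the appropriate sign.

By Hoeffding's lemma, each round multiplies the total weight by at most $e^{-\gamma^2/2}$. Hence $\exp(-\gamma f(x)\sum_jg_j(x))\le|X|e^{-J\gamma^2/2}$ for every $x$. Since $J\ge4\gamma^{-2}\ln|X|$, this gives $f(x)\sum_jg_j(x)/J\ge\gamma/4$. □

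When the parameters are polynomial, the Perceptron algorithm on these explicit inputs learns $f$ with polynomially many mistakes and no Markov chain.

### 4.3 Discussion

Chawla, Li, and Scott observed that their linear inputs gave a good mixing bound but no worst-case mistake bound, while their logistic inputs gave the reverse. Theorem 9 shows that this conflict does not come from those particular choices. The property that yields Littlestone's mistake bound also forces a bottleneck. The proof never identifies the geometry of the state space. It only needs most states to have nearly the same expected weight under the true source as under a source with uninformative labels.

Three limits of the results should be kept in mind.

First, the samples in Theorems 9 and 13 are independent draws. For the version of WM that updates in every trial, and for Gibbs posteriors, these are actual runs. For mistake-driven algorithms, the theorems exclude subexponential mixing bounds that use only the number of updates and the correctness of the labels. The DNF analyses in [8] are of this kind. An analysis that exploits how the mistakes were selected is excluded only for the inputs of Theorem 11.

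Second, the hard source is a tilt of the source we start from. Its density changes by a factor of at most $R$, so it is allowed in distribution-free learning. The general theorems do not apply to one distribution fixed in advance.

Third, we treat a single chain whose guarantee holds from every start. We make no claim about a chain run out of equilibrium from a specially prepared state, or about tempering with many replicas or with level weights tuned to the data.

## 5 Conclusions and future work

Local reversible chains on multiplicative weights learn the same classes as statistical query algorithms, up to polynomial factors in the number of steps. For the two problems that motivated the use of MCMC in Winnow and WM, the worst-case mixing time on polynomial-size samples is exponential for every representation of the kinds considered here.

Several questions remain. Theorem 4 bounds the time to reach a good state, and its factors involve a normalizing constant that may be hard to compute. We do not know whether every efficiently SQ-learnable class has an efficient scheme that mixes rapidly. It would also be useful to remove the tilt from Theorem 7, since SQ lower bounds would then give mixing bounds for planted problems under their exact distributions. Finally, it is open whether Theorem 9 holds for mistake-driven runs with arbitrary inputs, or whether feedback from the learner's own predictions can take it beyond statistical queries.
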